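# Approximation Thresholds for Joining a Payment Channel Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who joins a payment channel network must decide, within a budget, which channels to open and how to fund them. Avarikioti, Lizurej, Michalak and Yeo gave a $(1-1/e)$-approximation for revenue minus fees, and a $1/5$-approximation for a benefit function that also counts channel costs. Both results treat the traffic rate of each new channel as a constant. For such frozen rates, we improve the first factor to $1-\varepsilon$ when the objective is non-negative, and the second to $1-1/e-\varepsilon$ under their positivity condition.

We then consider the actual rates induced by shortest-path routing, for which the revenue is not submodular. For Zipf traffic with a common ranking and exponent $s$, and under the same positivity condition, we obtain the factor $(1-1/e)^2$, up to an additive $\varepsilon$-fraction of the network's total fee volume. For $s\le1$, both factors for the benefit function are optimal unless P = NP. For $s>1$ and a strict ranking they improve: to $1-\varepsilon$ for frozen rates in symmetric networks, and to an optimal $1-1/e-\varepsilon$ for actual rates, with the same additive term.

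## I. Introduction

Payment channel networks (PCNs) such as Lightning [2] move payments off the blockchain and route them along paths of funded channels. A newcomer pays for each channel it opens. In return, its own payments take shorter routes, and it earns fees by forwarding the payments of others.

Avarikioti, Lizurej, Michalak and Yeo [1] formulated this trade-off as a budgeted optimisation problem. For fixed or discretised amounts per channel, they state a $(1-1/e)$-approximation for the simplified utility $\mathcal U'$, which is revenue minus fees. For continuous amounts, they obtain a $1/5$-approximation for the benefit function $\mathcal U^b$ under a positivity condition, using the algorithm of Lee et al. [3]. Substituting the recent algorithm of Aggarwal and Du [4] would give $2\sqrt3-3-\varepsilon\approx0.464$. No efficient value-oracle algorithm for general non-negative submodular functions can go beyond $1/2$ [5].

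The analysis in [1] treats the rate of each new channel as a fixed number, and we call such rates *frozen*. The *actual* rates depend on the other channels of the user: one channel forwards nothing, while two may forward a great deal. The revenue is then a weighted betweenness centrality, which is not submodular. Greedy selection can be arbitrarily bad for it [6], and its approximation in undirected graphs is listed as open in [7].

We give one algorithm for both kinds of rates (Theorem 1), refine it for concentrated traffic, and prove matching lower bounds. Write $\rho=1-1/e$. All results below on $\mathcal U^b$ assume the positivity condition of [1]. Our contributions are the following.

- **Frozen rates.** For every transaction distribution, we approximate $\mathcal U^b$ within $\rho-\varepsilon\approx0.632$, for fixed, discrete or continuous amounts (Theorem 3). For fixed or discrete amounts, we approximate a non-negative $\mathcal U'$ within $1-\varepsilon$ (Theorem 2).
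- **Actual rates.** If the demands are bounded by a product measure of total mass $W$, we find a strategy of benefit at least $\rho^2\,\mathrm{OPT}-\varepsilon W$ (Theorem 3). For Zipf traffic with a common ranking and exponent $s$, the mass $W$ is a constant multiple of the total fee volume.
- **Concentrated traffic.** For a strict Zipf ranking with $s>1$, we obtain $(1-\varepsilon)\mathrm{OPT}$ for frozen rates in symmetric networks, and $(\rho-\varepsilon)\mathrm{OPT}-\varepsilon W$ for actual rates (Theorem 4).
- **Lower bounds.** Unless P = NP, the factors $\rho$ and $\rho^2$ are optimal for every $s\le1$, and the factor $\rho$ for actual rates is optimal for strict rankings with $s>1$ (Theorems 5 and 6). Under the Exponential Time Hypothesis (ETH), the additive term cannot be removed when $s<1$ (Theorem 7).

The results for actual rates are the main technical part. They rest on two facts. A new channel cannot help the same payment both as an entry and as an exit. Also, the interaction of any strategy with the unknown optimum can be estimated from the position of the optimum relative to a constant number of nodes.

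## II. The Model

We follow [1] and state the conventions that our proofs use.

### A. The network and its transactions

As in [1], we fix a transaction size and keep the edges that can forward it. This gives a directed graph $G=(V,E)$ on $n\ge3$ nodes, which we assume to be strongly connected. It is *symmetric* if the reverse of every edge is present. Let $d(x,y)$ be the distance from $x$ to $y$ and $m(x,y)$ the number of shortest paths, with $m(x,x)=1$. Paths are counted as sequences of nodes.

The new user $u$ pays node $y$ with probability $p_y$. An existing user $x$ sends $N_x$ payments per unit of time and pays $y\ne x$ with probability $p_{x,y}$. These probabilities do not depend on the strategy of $u$. An intermediary earns $f_{avg}$ per payment, so the *demand* of a pair is $w_{xy}=f_{avg}N_xp_{x,y}$, with $w_{xx}=0$. We assume that we are given probability vectors $\mu,\nu$ and a number $W$ such that

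$$w_{xy}\le W\mu_x\nu_y\qquad\text{for all }x,y. \tag{D}$$

**Zipf traffic.** Rank the nodes by decreasing in-degree, give rank $i$ the weight $i^{-s}$ for a constant $s\ge0$, and normalise to obtain $p$. Under the *strict* rule, ties are broken in an order given with the instance. Under the *averaged* rule, nodes of equal degree share their total weight equally. Both rules appear in [1]. An existing user $x$ applies the same rule to the same ranking with $x$ left out.

Leaving out $x$ multiplies every other weight by a factor in $[1,\max(2,2^s)]$, and the normalising sum by a factor in $[1/2,1]$. Hence

$$p_y\le p_{x,y}\le2^{s+2}p_y\qquad(y\ne x). \tag{1}$$

Let $N=\sum_xN_x$, so that $f_{avg}N$ is the total fee volume. Then (D) holds with $\mu_x=N_x/N$, $\nu=p$ and $W=2^{s+2}f_{avg}N$. We use these values for Zipf traffic.

The model of [1] also lets each sender use its own exponent and recompute the degrees without its own channels. This makes no difference for frozen rates. For actual rates, those variants are covered only through (D), possibly with a larger $W$.

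### B. Utility function of a new user

**Strategies.** An *action* $X=(v,l)$ opens a channel to $v=v(X)$ with amount $l$, at cost $c(X)=C+l$, where $C>0$. The channel can be used in both directions. A *strategy* $S$ is a non-empty set of actions, and $V(S)$ is its set of endpoints. It is *feasible* if $c(S)=\sum_{X\in S}c(X)$ is at most the budget $B$.

The admissible amounts are the same for all nodes. They form a single value (*fixed*), a finite set (*discrete*), or an interval $[l_0,B-C]$ (*continuous*). We write $\Omega$ for the set of actions and assume that each is affordable on its own. Parallel channels are allowed, and in the continuous case they may have equal amounts.

**Fees.** Let $a=N_uf^T_{avg}$, where $f^T_{avg}$ is the fee that $u$ pays per hop. The expected fees are

$$F(S)=a\sum_yp_y\Big(1+\min_{v\in V(S)}d(v,y)\Big).$$

**Revenue.** The *share* of $u$ in a pair $(x,y)$ is the fraction of shortest $x$–$y$ paths that pass through $u$ after $S$ is added. The revenue defined in [1] is

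$$R(S)=\sum_{x,y}w_{xy}\cdot(\text{share of }u\text{ in }(x,y)),$$

so $0\le R\le W$. The algorithms of [1] are analysed for an additive revenue $r(S)=\sum_{X\in S}r(X)$, with given values $r(X)\ge0$. To treat both at once, we put

$$\mathcal U(S)=R(S)+r(S)-F(S)-c(S).$$

*Frozen rates* are the case $R\equiv0$, $W=0$. *Actual rates* are the case $r\equiv0$.

For continuous amounts, we assume that $r(v,\cdot)$ is non-decreasing. We also assume an oracle that evaluates it and returns the least amount reaching a given attainable value. Running times count arithmetic operations and oracle calls.

**Objectives.** For frozen rates, the simplified utility is $\mathcal U'=r-F$. The benefit function is $\mathcal U^b=C_u+\mathcal U$, where $C_u=N_uC/2$ is the cost of transacting on-chain. We write $\mathrm{OPT}$ for the largest benefit of a feasible strategy.

The $1/5$-approximation of [1] requires the positivity condition $F(S)+(B/C)\,c(X)<C_u$ for the available strategies and channels. Since $c(X)\ge C$, this implies the following condition, which is all that we use:

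$$F(\{X\})+B\le C_u\qquad\text{for every action }X. \tag{P}$$

## III. Optimisation Algorithms

Throughout this section $0<\varepsilon\le1/5$, and $S+X$ means $S\cup\{X\}$.

### A. Properties of the objective function

We separate the channels by which a payment enters $u$ from those by which it leaves. The *entry profile* $\mathrm{in}_x(S)=(\alpha,\sigma)$ is given by

$$\alpha=\min_{v\in V(S)}d(x,v),\qquad \sigma=\sum_{v\in V(S):\,d(x,v)=\alpha}m(x,v).$$

The *exit profile* $\mathrm{out}_y(S)=(\beta,\tau)$ is defined in the same way from $d(v,y)$ and $m(v,y)$. The empty set has profile $(\infty,0)$. Profiles are totally ordered: a smaller distance is better, and at equal distance a larger count is better. Define

$$\varphi_{xy}\big((\alpha,\sigma),(\beta,\tau)\big)=\begin{cases}1&\text{if }\alpha+\beta+2<d(x,y),\\[2pt] \dfrac{\sigma\tau}{\sigma\tau+m(x,y)}&\text{if }\alpha+\beta+2=d(x,y),\\[6pt] 0&\text{otherwise.}\end{cases}$$

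This is monotone in each profile. We abbreviate $\varphi_{xy}(S,S')=\varphi_{xy}(\mathrm{in}_x(S),\mathrm{out}_y(S'))$ and put

$$R(S,S')=\sum_{x,y}w_{xy}\,\varphi_{xy}(S,S').$$

After $S$ is added, the shortest $x$–$y$ walks through $u$ have length $\alpha+\beta+2$, and there are $\sigma\tau$ of them. If this length is at most $d(x,y)$, they are shortest paths of the new network. Thus $\varphi_{xy}(S,S)$ is the share of $u$, and $R(S)=R(S,S)$. In particular, $R$ is monotone.

Part (a) of the next lemma is a version of the submodularity proved in [8] for adding incoming arcs.

**Lemma 1.**

(a) *For a fixed exit profile $\xi$, the function $S\mapsto\varphi_{xy}(\mathrm{in}_x(S),\xi)$ is monotone and submodular. The same holds with entry and exit exchanged.*

(b) *For all strategies $S$ and $O$,*
$$\sum_{X\in O\setminus S}\big(R(S+X)-R(S)\big)\ge R(S,O)+R(O,S)-2R(S).$$

(c) *For disjoint $Z_1,\dots,Z_h\subseteq O$, we have $\sum_j\big(R(O)-R(O\setminus Z_j)\big)\le2R(O)$.*

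*Proof.* (a) Let $\xi=(\beta,\tau)$. We may assume $\tau>0$, since otherwise the function is zero. Give node $v$ the weight $\infty$, $m(x,v)$ or $0$, according to whether $d(x,v)+\beta+2$ is less than, equal to or greater than $d(x,y)$. If $z$ is the total weight of $V(S)$, the function equals $z\tau/(z\tau+m(x,y))$, read as $1$ at $z=\infty$. This is concave and non-decreasing in $z$, so it is monotone and submodular in $V(S)$, and hence in $S$.

(b) Fix $x,y$ and an action $X$ with endpoint $v$, and write $\varphi=\varphi_{xy}$. We claim that at most one of the differences

$$\varphi(S+X,S)-\varphi(S,S),\qquad\varphi(S,S+X)-\varphi(S,S)$$

is positive. Let $\alpha,\beta$ be the distances in the two profiles of $S$. If the first difference is positive, then $v$ is a nearest endpoint to $x$ in $S+X$, and $d(x,v)+\beta+2\le d(x,y)$. If the second is positive, then likewise $\alpha+d(v,y)+2\le d(x,y)$. Adding these inequalities and using $d(x,v)+d(v,y)\ge d(x,y)$ gives $\alpha+\beta+4\le d(x,y)$. But then $\varphi(S,S)=1$, and both differences are zero. This proves the claim.

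By monotonicity, $\varphi(S+X,S+X)-\varphi(S,S)$ is at least the larger of the two differences, and hence at least their sum. Therefore

$$R(S+X)-R(S)\ge\big(R(S+X,S)-R(S)\big)+\big(R(S,S+X)-R(S)\big).$$

Sum over $X\in O\setminus S$ and apply (a) to each of the two sums.

(c) Fix $x,y$. Suppose that with $O$ there are $P$ shortest paths, of which $P_u$ pass through $u$, and that deleting $Z_j$ destroys $P_j$ of them. If $P_j<P_u$, the distance is unchanged and the new share is at least $(P_u-P_j)/P$. If $P_j=P_u$, this bound is trivial. A path through $u$ uses two neighbours of $u$, so at most two of the sets $Z_j$ destroy it. The losses in share therefore sum to at most $2P_u/P$. ∎

Part (b) leads to the function

$$\Gamma_O(S)=R(S,O)+R(O,S),$$

which depends on the unknown optimum $O$. We approximate it by exhaustive sampling, a method of Arora, Karger and Karpinski [9]. The total order on profiles makes the approximation uniform in $S$.

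**Lemma 2.** *Assume (D) and let $0<\delta<1$. One can list $(n/\delta)^{O(1/\delta^2)}$ monotone submodular functions with values in $[0,2W]$, called sketches, each computable in polynomial time, with the following property. For every strategy $O$, some sketch $\Gamma$ satisfies $|\Gamma(S)-\Gamma_O(S)|\le\delta W$ for all $S$.*

*Proof.* We use the Dvoretzky–Kiefer–Wolfowitz inequality [12]: the empirical distribution function of $t$ independent samples differs somewhere from the true one by more than $z$ with probability at most $2e^{-2tz^2}$. Integrating, the expected maximum difference is at most $2/\sqrt t$. Let $\eta=\delta/4$ and $t=\lceil4/\eta^2\rceil$.

Put $\kappa_{xy}=w_{xy}/(W\mu_x\nu_y)\in[0,1]$, with $\kappa_{xy}=0$ when $w_{xy}=0$. For a profile $\xi$, let $\psi_x(\xi,y)=\kappa_{xy}\varphi_{xy}(\xi,\mathrm{out}_y(O))$. Then

$$R(S,O)=W\sum_x\mu_x\,\mathbb E_{y\sim\nu}\,\psi_x(\mathrm{in}_x(S),y).$$

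Draw $y_1,\dots,y_t$ independently from $\nu$. Fix $x$ and $z\in[0,1]$. There are finitely many profiles, and $\psi_x$ is monotone in $\xi$. Hence $\psi_x(\xi,y)>z$ holds exactly when $\xi$ is at least a threshold determined by $y$, where we allow a threshold above all profiles. As a function of $\xi$, the probability of this event is the distribution function of the threshold. Applying the inequality above and integrating over $z$ gives

$$\mathbb E\max_\xi\Big|\frac1t\sum_i\psi_x(\xi,y_i)-\mathbb E_{y\sim\nu}\psi_x(\xi,y)\Big|\le\eta.$$

Average this over $x\sim\mu$. It follows that for some sample, and $\xi_i=\mathrm{out}_{y_i}(O)$, the function

$$S\mapsto\frac Wt\sum_x\sum_i\mu_x\,\kappa_{xy_i}\,\varphi_{xy_i}(\mathrm{in}_x(S),\xi_i) \tag{2}$$

is within $\eta W$ of $R(S,O)$ for all $S$ simultaneously.

Round the count in each $\xi_i$ down to a power of $1+\eta$. This changes every value of $\varphi$ by at most $\eta$. Counts are at most $n^n$, so there are $(n/\eta)^{O(1)}$ choices for a node $y_i$ with a rounded profile. We list (2) for all $t$-tuples of such choices. Each listed function has values in $[0,W]$ and is monotone and submodular by Lemma 1(a), whose proof allows real counts.

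Build the analogous list for $R(O,S)$ by sampling senders from $\mu$. The sketches are the sums of one function from each list, and the error of the right sum is at most $4\eta W=\delta W$. ∎

### B. Fixed or discrete amounts of funds per channel

Let $\Omega$ be any finite set of actions, and let $g\ge0$ be a monotone submodular function on its subsets. Later $g$ will be the frozen revenue plus the savings in fees. We maximise $R+g$ greedily, with an objective that changes as the budget is spent:

$$\Psi_\theta(S)=\theta^2R(S)+\theta(1-\theta)\Gamma(S)+\theta g(S).$$

The time-dependent weight on $g$ is the distortion of Feldman [10] and Harshaw et al. [11]. The two quadratic terms extend it to the non-submodular function $R$.

> **Algorithm 1: Greedy algorithm with quadratic distortion**
>
> *Input:* $g$, an action $X_0$, and $\varepsilon$. Set $h=\lceil16/\varepsilon\rceil+2$ and $\delta=1/(h-2)$.
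>
> 1. Let $\mathcal A$ be the family of sets of at most $h^2+1$ actions that contain $X_0$. Set $\mathcal L\gets\mathcal A$.
> 2. For each $A\in\mathcal A$, each $\gamma\in\{c(X):X\in\Omega\}$, each $T=(j+h-2)\gamma$ with $j\in\{0,\dots,|\Omega|\}$, and each sketch $\Gamma$ of accuracy $\delta$:
>    - Set $S\gets A$ and $\theta\gets1/e$.
>    - While $c(S\setminus A)<T$ and some $X\notin S$ has $c(X)\le\gamma$: choose such an $X$ maximising $\big(\Psi_\theta(S+X)-\Psi_\theta(S)\big)/c(X)$, and set $S\gets S+X$ and $\theta\gets\theta\,(1+c(X)/T)$.
>    - Add $S$ to $\mathcal L$.
> 3. Return $\mathcal L$.

**Lemma 3.** *Assume (D). For every strategy $O\ni X_0$, the list $\mathcal L$ contains a strategy $S\ni X_0$ with $c(S)\le c(O)$ and*

$$R(S)+g(S)\ge\rho^2R(O)+(\rho-\varepsilon)g(O)-\varepsilon W.$$

*Proof.* If $|O|\le h^2+1$, take $S=O$. Assume that $O$ is larger.

*Choice of the run.* Split the $h^2$ most expensive actions of $O\setminus\{X_0\}$ into $h$ blocks of size $h$, and let $\gamma$ be the least cost among these actions. By submodularity, the losses in $g$ from deleting one block at a time sum to at most $g(O)$. Together with Lemma 1(c), this gives a block $Z$ such that $O'=O\setminus Z$, $R^*=R(O')$ and $g^*=g(O')$ satisfy

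$$\big(R(O)-R^*\big)+\big(g(O)-g^*\big)\le\delta\big(2W+g(O)\big). \tag{3}$$

Let $A$ consist of $X_0$ and the other blocks. Every action in $O'\setminus A$ costs at most $\gamma$. Put $T=(\lceil c(O'\setminus A)/\gamma\rceil+h-2)\gamma$. Then

$$c(O'\setminus A)\le T,\qquad\gamma\le\delta T,\qquad T+\gamma\le c(O'\setminus A)+c(Z).$$

Consider the run with these $A,\gamma,T$ and the sketch $\Gamma$ that approximates $\Gamma_{O'}$. Its output costs at most $c(A)+T+\gamma\le c(O)$. We show that the output satisfies

$$R(S)+g(S)\ge\rho^2R^*+(\rho-2\delta)g^*-14\delta W. \tag{4}$$

Since $\delta\le\varepsilon/16$, (3) and (4) imply the lemma.

If the loop runs out of actions, then $S\supseteq O'$ and (4) is immediate. Otherwise the step sizes $\delta_X=c(X)/T\le\delta$ have a sum in $[1,1+\delta]$. We have $(1-\delta)z\le\ln(1+z)\le z$ for $0\le z\le\delta$. Hence $\theta<1$ at the start of every step, and $|\theta-1|\le\delta$ at the end.

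*One step.* Define the potential

$$\Phi(\theta,S)=\Psi_\theta(S)+(1-\theta)^2R^*+(1-\theta)g^*.$$

Its derivative in $\theta$ is

$$\Phi'(\theta,S)=2\theta R(S)+(1-2\theta)\Gamma(S)-2(1-\theta)R^*+g(S)-g^*.$$

Consider a step that starts at $(\theta,S)$. We apply Lemma 1(b) and the monotonicity and submodularity of $\Gamma$ and $g$, and then use $\Gamma_{O'}(O')=2R^*$:

$$\begin{aligned}\sum_{X\in O'\setminus S}&\big(\Psi_\theta(S+X)-\Psi_\theta(S)\big)\\&\ge\theta^2\big(\Gamma_{O'}(S)-2R(S)\big)+\theta(1-\theta)\big(\Gamma(O')-\Gamma(S)\big)+\theta\big(g^*-g(S)\big)\\&\ge\theta^2\big(\Gamma(S)-2R(S)\big)+\theta(1-\theta)\big(2R^*-\Gamma(S)\big)+\theta\big(g^*-g(S)\big)-\delta W\\&=-\theta\,\Phi'(\theta,S)-\delta W.\end{aligned}$$

All marginal gains of $\Psi_\theta$ are non-negative, all actions of $O'\setminus S$ are eligible, and $c(O'\setminus S)\le T$. So for the chosen action $X$ and $S^+=S+X$,

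$$\Phi(\theta,S^+)-\Phi(\theta,S)\ge-\delta_X\theta\,\Phi'(\theta,S)-\delta_X\delta W. \tag{5}$$

Let $\theta^+=(1+\delta_X)\theta$ and $\Delta=\Gamma(S^+)-\Gamma(S)\ge0$. Monotonicity of $R$ and $g$ gives $\Phi'(\theta,S^+)\ge\Phi'(\theta,S)-\Delta$. Moreover, $\Phi(\cdot,S^+)$ is a quadratic whose leading coefficient is $R(S^+)-\Gamma(S^+)+R^*\ge-2W$. Hence

$$\Phi(\theta^+,S^+)-\Phi(\theta,S^+)\ge\delta_X\theta\,\Phi'(\theta,S)-\delta\Delta-2\delta_X\delta W. \tag{6}$$

Adding (5) and (6), the step lowers the potential by at most $3\delta_X\delta W+\delta\Delta$.

*The whole run.* The step sizes sum to at most $2$, and the increments $\Delta$ sum to at most $2W$. The potential therefore drops by at most $8\delta W$ in total. Initially it is $\Phi(1/e,A)\ge\rho^2R^*+\rho g^*$. At the end $|\theta-1|\le\delta$, so

$$\Phi(\theta,S)\le(1+\delta)\big(R(S)+g(S)\big)+\delta g^*+5\delta W.$$

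Thus $(1+\delta)(R(S)+g(S))\ge\rho^2R^*+(\rho-\delta)g^*-13\delta W$. Dividing by $1+\delta$ and using $R^*\le W$ gives (4). ∎

We can now state the main theorem. It needs no assumption on the sign of the utility.

**Theorem 1.** *Let $\Omega$ be finite and assume (D). A deterministic algorithm with running time $(n|\Omega|/\varepsilon)^{O(1/\varepsilon^2)}$ returns a feasible $S$ such that, for every feasible $O$ and every $X_0\in O$,*

$$\mathcal U(S)\ge\rho^2R(O)+(\rho-\varepsilon)\big(r(O)+F(\{X_0\})-F(O)\big)-F(\{X_0\})-c(O)-\varepsilon W.$$

*Proof.* For each action $X_0$, put

$$g(S)=r(S)+F(\{X_0\})-F(S+X_0). \tag{7}$$

The contribution of recipient $y$ to $g$ is $ap_y\max_{X\in S+X_0}\big(d(v(X_0),y)-d(v(X),y)\big)$. So $g$ is non-negative, monotone and submodular. For $S\ni X_0$ we have

$$\mathcal U(S)=R(S)+g(S)-F(\{X_0\})-c(S).$$

Run Algorithm 1 for every $X_0$ and return the feasible listed strategy of largest utility. The guarantee follows from Lemma 3, and the running time from Lemma 2. ∎

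For the simplified utility with frozen rates, a direct argument gives more.

**Theorem 2.** *Let the rates be frozen and $\Omega$ finite, and suppose that $\mathcal U'(\{X\})\ge0$ for every action $X$. Then $\mathcal U'$ can be approximated within $1-\varepsilon$ in time $|\Omega|^{O(1/\varepsilon)}\,\mathrm{poly}(n)$.*

*Proof.* Let $h=\lceil2/\varepsilon\rceil$. The candidates are all feasible strategies with at most $h$ actions, and one extension of each that has exactly $h$. The extension maximises $r$ within a factor $1-\varepsilon/2$ over the remaining actions and budget, using the fully polynomial approximation scheme for knapsack [13]. Return the best candidate.

If an optimal $O$ has more than $h$ actions, the extension $S$ of an $h$-subset of $O$ has $r(S)\ge(1-\varepsilon/2)r(O)$. Every $X\in S$ satisfies $F(S)\le F(\{X\})\le r(X)$, so $F(S)\le r(S)/h$. Hence $\mathcal U'(S)\ge(1-\varepsilon/2)^2r(O)\ge(1-\varepsilon)\,\mathcal U'(O)$. ∎

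No sign condition is stated in [1, Theorem 4], but one is needed there too. Without it, no positive factor is achievable in polynomial time unless P = NP (Theorem 5(b)).

### C. The benefit function and continuous amounts

From now on, *polynomial* means polynomial in $n$ and $|\Omega|$. For continuous amounts, $|\Omega|$ is replaced by the bound $M=\lfloor B/C\rfloor$ on the number of channels.

**Theorem 3.** *Assume (P), and let the amounts be fixed, discrete or continuous. For every fixed $\varepsilon$, a deterministic polynomial-time algorithm returns a feasible $S$ with*

(a) *$\mathcal U^b(S)\ge(\rho-\varepsilon)\,\mathrm{OPT}$ for frozen rates and any distribution $p$;*

(b) *$\mathcal U^b(S)\ge\rho^2\,\mathrm{OPT}-\varepsilon W$ for actual rates satisfying (D).*

*Proof.* First let $\Omega$ be finite. Take an optimal $O$, an action $X_0\in O$, and $g$ as in (7). By (P), the number $b=C_u-F(\{X_0\})-c(O)$ is non-negative. We have $\mathrm{OPT}=R(O)+g(O)+b$, and Theorem 1 gives

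$$\mathcal U^b(S)\ge\rho^2R(O)+(\rho-\varepsilon)g(O)+b-\varepsilon W.$$

Both claims follow, since $\rho-\varepsilon\ge\rho^2$.

Now let the amounts be continuous. If $r\equiv0$, the least amount is always best, and we are in the finite case. It remains to treat frozen rates with $r_{\max}=\max_Xr(X)>0$. By (P), $\mathcal U^b(\{X\})\ge r(X)$, so $r_{\max}\le\mathrm{OPT}$.

For each node $v$ and each multiple $z$ of $\varepsilon r_{\max}/M$ in $[0,r(v,B-C)]$, keep $M$ copies of the cheapest action at $v$ with revenue at least $z$. This gives $O(nM^2/\varepsilon)$ actions. Each channel of $O$ can be replaced by one of them with the same endpoint, no greater cost, and revenue smaller by at most $\varepsilon r_{\max}/M$. The total loss is at most $\varepsilon\,\mathrm{OPT}$. Apply the finite case and rescale $\varepsilon$. ∎

In particular, for actual rates we get a purely multiplicative factor $\rho^2-\varepsilon$ on any class of instances with $\mathrm{OPT}$ at least a constant fraction of $W$.

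### D. Concentrated traffic

Under the strict Zipf rule with $s>1$, the nodes of rank greater than $t$ have total probability at most $t^{1-s}/(s-1)$. A constant number of top-ranked nodes therefore receive almost all payments.

**Theorem 4.** *Assume (P) and strict Zipf traffic with a fixed $s>1$. Let the amounts be fixed, discrete or continuous.*

(a) *For frozen rates and symmetric $G$, a feasible strategy of benefit at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $2^{O(\varepsilon^{-1/(s-1)})}$ times a fixed polynomial.*

(b) *For actual rates and fixed $\varepsilon$, a feasible strategy of benefit at least $(\rho-\varepsilon)\mathrm{OPT}-\varepsilon W$ can be found in polynomial time.*

*Proof.* As in Theorem 3, we may assume that $\Omega$ is finite.

(a) If two channels are not affordable, try all single actions. Otherwise let $D$ be the diameter and $z$ the top-ranked node. Then $p_z\ge1/\zeta(s)$, where $\zeta(s)=\sum_{i\ge1}i^{-s}$. By symmetry, some node $x$ has $d(x,z)\ge D/2$. Adding a channel to $z$ to a single channel to $x$ saves at least $ap_zD/2$ in fees. By (P), the cheapest such pair has benefit at least this saving. Since also $r_{\max}\le\mathrm{OPT}$,

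$$\Lambda:=\max(r_{\max},aD)\le2\zeta(s)\,\mathrm{OPT}.$$

If $\Lambda=0$, one cheapest channel is optimal, so assume $\Lambda>0$. Let $\eta=\varepsilon/(4\zeta(s))$. Choose a set $Q$ of $t=O(\varepsilon^{-1/(s-1)})$ top-ranked nodes with $p(V\setminus Q)\le\eta$.

A *plan* is a strategy together with an assignment of every node of $Q$ to one of its actions. An action $X$ with assigned set $Y$, possibly empty, contributes

$$r(X)-a\sum_{y\in Y}p_y\,d(v(X),y)\in[-\Lambda,\Lambda],$$

rounded down to a multiple of $\eta\Lambda/|\Omega|$. The *value* of the plan is the sum of these contributions. There are $O(|\Omega|^2/\eta)$ possible values.

Process the actions one at a time. For each subset of $Q$ assigned so far and each value, store a partial plan of least cost. This dynamic program takes time $3^t\,\mathrm{poly}(n,|\Omega|,1/\eta)$. Among the complete stored plans of cost at most $B$, return one that maximises value minus cost.

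Every plan with strategy $S$ satisfies $\mathcal U^b(S)\ge C_u-a+\text{value}-c(S)-\eta\Lambda$. An optimal $O$, with each node of $Q$ assigned to a nearest endpoint, satisfies $\mathrm{OPT}\le C_u-a+\text{value}-c(O)+\eta\Lambda$. The loss is therefore at most $2\eta\Lambda\le\varepsilon\,\mathrm{OPT}$.

(b) Since $r\equiv0$, we give every channel the least amount. Let $Q$ be a set of $t$ top-ranked nodes with $p(V\setminus Q)\le\varepsilon$, where $t$ is bounded by a constant. Let $A_Q$ consist of one channel to each node of $Q$. For $y\in Q$, the profile $\mathrm{out}_y(A_Q)=(0,1)$ is the best that any strategy can have. By (D), every strategy $S$ therefore satisfies

$$R(S,A_Q)\ge R(S)-\varepsilon W. \tag{8}$$

Let $h=\lceil1/\varepsilon\rceil$, and try all strategies with at most $ht+1$ channels. Suppose that an optimal $O$ is larger. Take $X_0\in O$ and $g$ as in (7). As in (3), one of $h$ disjoint blocks of $t$ channels in $O\setminus\{X_0\}$ can be deleted at a loss of at most $\varepsilon(2W+g(O))$ in $R+g$. Call the remaining strategy $O'$.

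The function $\tilde g(S)=g(S)+R(S,A_Q)$ is monotone and submodular by Lemma 1(a). Apply Lemma 3 to $\tilde g$ alone, that is, with zero demands. The list contains some $S\ni X_0$ with $c(S)\le c(O')$ and $\tilde g(S)\ge(\rho-\varepsilon)\tilde g(O')$. Then $c(S\cup A_Q)\le c(O)$, and by (8),

$$(R+g)(S\cup A_Q)\ge\tilde g(S)\ge(\rho-2\varepsilon)(R+g)(O)-3\varepsilon W.$$

Adding $C_u-F(\{X_0\})-c(O)\ge0$ shows that $S\cup A_Q$ has benefit at least $(\rho-2\varepsilon)\mathrm{OPT}-3\varepsilon W$. We try every $X_0$, return the best feasible candidate, and rescale $\varepsilon$. ∎

## IV. Hardness of Approximation

All instances in this section are symmetric, have Zipf traffic, and use the fixed amount $l=C$. A budget $B=2kC$ then allows exactly $k$ channels, and we identify a strategy with its set of endpoints. The positivity condition of [1] becomes $F(S)+4kC<C_u$. Any positive values of $C$, $C_u$ and $a$ can be realised by choosing $N_u$ and $f^T_{avg}$. Constants in $O(\cdot)$ depend only on $s$.

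### A. Covering instances and padding

A *$J$-fold instance* is a disjoint union of $J$ copies of a set system whose elements can be covered by $k_0$ sets, together with the number $k=Jk_0$. We write $q$ for its number of elements. The next lemma follows the iteration argument of Feige [15] and of Guha and Khuller [16].

**Lemma 4.** *Fix $J\ge1$ and $0<\eta<1/e$. Unless P = NP, no polynomial-time algorithm finds, in every $J$-fold instance, at most $k$ sets that cover a $(\rho+\eta)$-fraction of the elements. This holds even if $k\le\eta q$ and all sets have at least two elements.*

*Proof.* Dinur and Steurer [14] proved that, for every constant $\varepsilon>0$, it is NP-hard to approximate set cover on $q_0$ elements within $(1-\varepsilon)\ln q_0$. Suppose that the algorithm exists. Take a set cover instance and guess its optimum $k_0$. Run the algorithm on $J$ copies of the part that is still uncovered.

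Suppose that copy $j$ receives $x_jk_0$ sets and that a fraction $z_j$ of it stays uncovered. The mean of $x_j$ is at most $1$, so by convexity the mean of $e^{-x_j}$ is at least $1/e$. The mean of $z_j$ is at most $1/e-\eta$. Hence some $j$ has $z_j\le e^{-x_j}-\eta$. For this $j$ we have $x_j\le\ln(1/\eta)$ and

$$z_j\le e^{-x_j-\eta}\le e^{-(1+\eta')x_j},\qquad\text{where }\eta'=\eta/\ln(1/\eta).$$

Keep the sets of this copy and repeat. At least one element is uncovered before the last round. The resulting cover therefore has at most $k_0\big(\ln q_0/(1+\eta')+\ln(1/\eta)\big)$ sets, which implies P = NP.

The two extra conditions are met by discarding empty sets and replicating all elements equally often. ∎

A *padded network* consists of a *core* of $n_0\ge q\ge3$ nodes and $q$ *groups* of $L$ *clients* each. All clients have the same degree, which is smaller than every core degree. Under the strict rule, the ranking of the clients cycles through the groups.

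**Lemma 5.** *Let $s\le1$ and $L\ge n_0^{2/\eta}$, or let $s<1$ and $L\ge(n_0/\eta)^{1/(1-s)}$. Under either tie rule, the core has probability at most $\eta$ and contains at most $\eta n$ nodes. Each client has probability at most $\eta/q$, and each group has probability within $2\eta/q$ of $1/q$.*

*Proof.* Write $H^s_j=\sum_{i\le j}i^{-s}$. The core has probability $H^s_{n_0}/H^s_n$. For $s\le1$ the sequence $i^{1-s}$ is non-decreasing, so this ratio is at most $H^1_{n_0}/H^1_n\le2\ln n_0/\ln L$. For $s<1$ it is also at most $n_0/L^{1-s}$. In both cases it is at most $\eta$.

Every core node is at least as likely as every client. This gives the bounds on the size of the core and on single clients. Under the averaged rule all groups have equal probability. Under the strict rule, the difference between two groups is an alternating sum of non-increasing terms, so it is at most $\eta/q$. The mean probability of a group lies in $[(1-\eta)/q,1/q]$. ∎

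### B. Frozen rates

**Theorem 5.** *Fix $0\le s\le1$, either tie rule, and $\varepsilon>0$. For frozen rates, unless P = NP, no polynomial-time algorithm*

(a) *approximates $\mathcal U^b$ within $\rho+\varepsilon$ under the positivity condition of [1], or*

(b) *finds a feasible strategy with $\mathcal U'>0$ whenever one exists, if no sign condition is imposed.*

*Proof.* Take a $1$-fold instance from Lemma 4 with a small constant $\eta$. Add all two-element sets. Then add copies of singletons until every element lies in the same number of sets. The core is a clique with one node per set. Each element has a group of $L$ clients, adjacent to the sets that contain it, with $L$ as in the first case of Lemma 5. This is a padded network of diameter $2$.

Let $a=1$, and let $N[S]$ be the closed neighbourhood of $S$. Then

$$F(S)=3-\pi(S),\qquad\text{where }\pi(S)=p(N[S])+p(S).$$

A cover has $\pi\ge1-\eta$. Conversely, let $|S|\le k$, and let $\chi$ be the fraction of elements covered by the original sets in $S$. The core, the clients in $S$, and the at most $2k$ groups reached by added sets contribute $O(\eta)$ to $\pi(S)$. Thus $\pi(S)\le\chi+O(\eta)$.

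(a) Set $r\equiv0$, $C=\eta/(5k)$ and $C_u=3+\eta$. The positivity condition holds, and $\pi\le\mathcal U^b\le\pi+\eta$. A $(\rho+\varepsilon)$-approximation gives $\chi\ge\rho+\varepsilon-O(\eta)$. For small $\eta$ this contradicts Lemma 4.

(b) Set $r(X)=9/(4k)$ for all $X$. Then $\mathcal U'(S)\le\pi(S)-3/4$, with equality when $|S|=k$. A cover, extended to $k$ channels, has positive utility. Any strategy of positive utility has $\chi\ge3/4-O(\eta)$, which again contradicts Lemma 4. ∎

### C. Actual rates

In the remaining instances all users send at the same rate, with $f_{avg}N_x=1/n$. Thus $W=2^{s+2}$ is a constant. By (1),

$$\sum_{x\ne y}|w_{xy}-p_y/n|=\sum_xp_x/n=1/n.$$

We may therefore compute $R$ with the demands $p_y/n$, at an error of at most $1/n$. We set $C_u=\eta$ and take $a$ and $C$ small enough for the positivity condition to hold. Then $R\le\mathcal U^b\le R+\eta$ for all feasible strategies.

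**Theorem 6.** *Fix $s$ and $\varepsilon>0$. Consider actual rates under the positivity condition of [1]. There is an $\eta>0$ such that, unless P = NP, no polynomial-time algorithm guarantees benefit*

(a) *$(\rho^2+\varepsilon)\mathrm{OPT}-\eta W$, if $0\le s\le1$, under either tie rule;*

(b) *$(\rho+\varepsilon)\mathrm{OPT}-\eta W$, if $s>1$, under the strict rule.*

*Proof.* (a) Take a $J$-fold instance from Lemma 4 with $J=\lceil1/\eta\rceil$. Create a node for each element and for each set. Join each element to each set containing it by a path of length $2$. Join every two elements by a path of length $7$. All these paths have their own inner nodes. Attach $L$ leaves to each element, with $L$ as in the first case of Lemma 5. The leaves are the clients of a padded network.

Suppose that $u$ connects to the sets of a cover. Leaves of elements in different copies are at distance $9$ in $G$, while the route through $u$ has length $8$. Such pairs carry demand $1-O(\eta)$, so $\mathrm{OPT}\ge1-O(\eta)$.

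Now let $|S|\le k$. Call an element $i$ *special* if $S$ contains $i$, a leaf of $i$, or an inner node of one of the added paths ending at $i$. At most $2k\le2\eta q$ elements are special. *Select* a set if $S$ contains its node or a neighbour of its node. At most $k$ sets are selected. Let $\chi$ be the fraction of elements that they cover. Inspecting the nodes within distance $3$ of an element gives:

$$\text{if }i\text{ is not special, then }d(i,S)\ge2,\text{ and }d(i,S)\le3\text{ only if a selected set contains }i. \tag{9}$$

Take leaves of distinct non-special elements $i$ and $j$. Their distance in $G$ is at most $9$, and the shortest route through $u$ has length $d(i,S)+d(j,S)+4$. A positive share requires $d(i,S)+d(j,S)\le5$. By (9), both elements are then covered.

Pairs that involve the core or a special group, or that lie within one group, carry demand $O(\eta)$. Hence $R(S)\le\chi^2+O(\eta)$. The stated guarantee would give $\chi^2\ge\rho^2+\varepsilon-O(\eta)$, which contradicts Lemma 4 for small $\eta$.

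(b) Choose a constant $t$ such that the top $t$ ranks have probability at least $1-\eta$. Take $J=\lceil t/\eta\rceil$, so that $t\le\eta k$. Use the element nodes, set nodes and paths of length $2$ from (a). Instead of the paths of length $7$, add $t$ *hubs*, each joined to each element by its own path of length $5$.

Let $n_0$ be the number of nodes so far, and let $L=\lceil n_0/\eta\rceil$. Attach $L$ leaves to each element and $2L$ leaves to each hub. The hubs now occupy the top $t$ ranks. Payments from leaves of elements to hubs carry demand $1-O(\eta)$, and these pairs are at distance $6$.

Allow $k+t$ channels. A cover together with the hubs gives routes of length $5$ for all these pairs, so $\mathrm{OPT}\ge1-O(\eta)$.

For any feasible $S$, statement (9) still holds, and $O(\eta q)$ elements are special. A positive share in a payment from a leaf of $i$ to a hub requires $d(i,S)\le3$. So $R(S)\le\chi+O(\eta)$. At most $k+t$ sets are selected. Assign each covered element to one of them and keep the $k$ sets with the most assigned elements. This lowers $\chi$ by at most $t/(k+t)\le\eta$. The stated guarantee therefore contradicts Lemma 4 for small $\eta$. ∎

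Finally, we show that the additive term is needed. The construction adapts the reduction of D'Angelo, Olsen and Severini [7] for coverage centrality.

**Theorem 7.** *Fix $0\le s<1$ and either tie rule. Under ETH, no polynomial-time algorithm approximates $\mathcal U^b$ with actual rates within any positive constant factor, even under the positivity condition of [1].*

*Proof.* Manurangsi [17] showed that, under ETH, Densest $k$-Subgraph has no polynomial-time constant-factor approximation. Let $G_0$ be an instance with $q$ vertices, at least one edge, and $2\le k\le q$.

Start with the complement of $G_0$. For each edge $ij$ of $G_0$, add nodes adjacent only to $i$ and $j$ until these two have exactly $q$ common neighbours. Attach $L$ leaves to each vertex of $G_0$, with $L$ as in the second case of Lemma 5 for $\eta=q^{-4}$. This padded network has polynomial size.

Let $|S|\le k$, and let $x,y\notin S$ be distinct leaves, attached to $i$ and $j$. Their distance is at most $4$. It equals $4$ exactly when $ij$ is an edge of $G_0$, and then $m(x,y)=q$. A route through $u$ has length at least $4$. It has length $4$ exactly when $i,j\in S$, and it is then unique. So the share of $u$ is $1/(q+1)$ if $ij$ is an edge of $G_0$ inside $S$, and $0$ otherwise.

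All other pairs carry demand $O(\eta)$. If $S$ spans $\ell$ edges of $G_0$, then

$$\mathcal U^b(S)=\frac{2\ell}{q^2(q+1)}\pm O(q^{-4}).$$

The error corresponds to $O(1/q)$ edges. A constant-factor approximation for $\mathcal U^b$ would therefore give one for Densest $k$-Subgraph. ∎

## V. Related Work

The closest work is [1], from which we take the model and both objectives. It extends the channel creation game of Avarikioti, Heimbach, Wang and Wattenhofer [19]. Ersoy, Roos and Erkin [18] study the joint choice of channels and fees, prove it hard, and evaluate a greedy heuristic.

For $s=0$ and equal sending rates, $R$ is proportional to the betweenness centrality of $u$. Bergamini et al. [8] obtain the factor $1-1/e$ when only incoming arcs are added to a node of a directed graph. For undirected graphs, D'Angelo, Severini and Velaj [6] prove hardness beyond $1-1/(2e)\approx0.816$. For the related coverage centrality, [7] gives an $\Omega(1/\sqrt n)$-approximation and hardness from Densest $k$-Subgraph. One of its two procedures chooses the two ends of the routes in separate greedy phases. For an initially isolated node joining a connected undirected graph, our results give betweenness at least $\rho^2$ times the optimum minus $\varepsilon n^2$, and hardness beyond $\rho^2\approx0.400$.

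Besides the tools credited above, we use partial enumeration for a knapsack constraint, as in Sviridenko [20]. Guarantees that lose nothing on a linear term go back to Sviridenko, Vondrák and Ward [21]. Measuring a location objective against a reference value goes back to Cornuéjols, Fisher and Nemhauser [22]. Our results for frozen rates combine such tools with the structure of the utility. The additional ingredients for actual rates are Lemma 1(b), the sketches built from ordered profiles, and the quadratic distortion.

## VI. Conclusion and Future Work

For symmetric networks with strict Zipf traffic, under the positivity condition and assuming P ≠ NP, the best constant factor for the benefit function changes at $s=1$. Up to $\varepsilon$, the thresholds are:

| Rates | $0\le s\le1$ | $s>1$ |
|---|---|---|
| Frozen | $1-1/e$ | $1$ |
| Actual, with additive error $\varepsilon W$ | $(1-1/e)^2$ | $1-1/e$ |

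The column for $s\le1$ also holds under the averaged rule. For that rule and $s>1$, Theorem 3 applies, but we have not determined the threshold.

Three further questions remain. The running time of Algorithm 1 has a large exponent, and a practical version would have to avoid listing all sketches. The guarantee for actual rates is informative only when the optimum exceeds a small fraction of the total fee volume, so it would be useful to find network classes that escape Theorem 7. Finally, as in [1] we fix one transaction size, and with many sizes the amount in a channel would also determine which payments it can carry.
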